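# DELETED ESTIMATES OF THE BAYES RISK: WHEN STABILITY IS NOT NEEDED

Claude

*Autonomous unpublished manuscript*

> A label $\theta\in\{0,1\}$ is to be inferred from a random vector $X$ with a nonatomic distribution, using $n$ independent labelled observations. Wagner showed that the deleted (leave-one-out) estimate converges to the asymptotic risk of a rule if the rule is symmetric and stable. We replace these two hypotheses by one necessary and sufficient condition. No such condition is needed if the asymptotic risk is the Bayes risk $R^*$ and the rule is monotone in the labels or thresholds a linear function of them. For rules with expected risk $R^*+o(n^{-1/2})$, we then find exactly the distributions under which the estimate is always asymptotically normal about $R^*$ at the rate $n^{-1/2}$. Let $G$ be the distribution function of $|2P[\theta=1\mid X]-1|$. For linear rules the condition is $G(t)=O(t)$. For monotone rules it is $\int_0^1 e^{-Kt^2/G(t)}\,dt/t<\infty$ for some $K$. For arbitrary rules it is that $G$ vanish near $0$.

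Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\{0,1\}$. We assume that $X$ has no atoms, as is the case when the classes have densities. This is used only in constructing counterexamples. Put
$$\eta(x)=P[\theta=1\mid X=x],\qquad h(x)=|2\eta(x)-1|,\qquad G(t)=P[h(X)\le t].$$
The Bayes rule $\delta^*=I_{[\eta\ge1/2]}$ has the least possible probability of error, $R^*$. A rule $\delta_n$ is a measurable function which forms a decision $\theta(n)\in\{0,1\}$ from $X$ and the first $n$ observations. Its conditional probability of error, given those observations, is $L_n$. Its excess risk with $n-1$ observations is
$$r_n=EL_{n-1}-R^*=E\{h(X)I_{[\theta(n-1)\ne\delta^*(X)]}\}.\tag{1}$$

Let $\theta_j(n)$ be the decision of $\delta_{n-1}$ at $X_j$ when it is given the other $n-1$ observations in their original order, and let
$$S_n=\sum_{j=1}^n I_{[\theta_j(n)\ne\theta_j]},\qquad S_n^*=\sum_{j=1}^n I_{[\delta^*(X_j)\ne\theta_j]}.$$
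Then $S_n/n$ is the deleted estimate. The count $S_n^*$, which is binomial $(n,R^*)$, is what one would use if the Bayes rule were known. Wagner [19] proved that $S_n/n\to R$ in probability when $\delta_n$ is symmetric in the observations and
$$L_n\to R\quad\text{in probability},\tag{2a}$$
$$P[\theta(n)\ne\theta(n+1)]\to0.\tag{2b}$$
His purpose was the estimation of the Bayes risk, which is the case $R=R^*$.

Later work has made the stability condition (2b) quantitative. For symmetric rules, Rogers and Wagner [15] and Devroye and Wagner [7] bounded the mean square error as an estimate of $L_n$ by a multiple of $1/n$ plus the probability that one deletion changes the decision; see also [5]. Kearns and Ron [11] used a weaker kind of stability, together with finite VC dimension and a further condition. For certain potential function rules, and for majority vote, the worst root mean square error has order $n^{-1/4}$ [8], [13]. The central limit theorems of Austern and Zhou [2] and Bayle, Bayle, Janson and Mackey [3] cover the deleted estimate when a stability coefficient is $o(1/n)$, and [3] does not need symmetry. That of Dudoit and van der Laan [9] rests on consistency of the rule, but excludes the deleted estimate.

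We ask what remains true when neither symmetry nor stability is assumed. The first theorem is elementary and holds for any $R$. Let $S_n'$ be $S_n$ recomputed after one observation, chosen uniformly at random, has been replaced by an independent copy.

**THEOREM 1.** *If* (2a) *holds, then $S_n/n\to R$ in probability if and only if $(S_n-S_n')/n\to0$ in probability.*

For a symmetric rule, $E|S_n-S_n'|\le1+2nP[\theta(n-1)\ne\theta(n-2)]$, so this contains Wagner's theorem.

The main results concern $R=R^*$. Call $\delta_n$ *monotone* if, for fixed $x,X_1,\dots,X_n$, it is nondecreasing in each $\theta_i$. Call it *linear* if it decides $1$ exactly when
$$w_1\theta_1+\dots+w_n\theta_n\ge w_0,$$
where $w_0,\dots,w_n$ are real functions of $(x,X_1,\dots,X_n)$, of either sign. Neither definition restricts how the rule depends on the unlabelled vectors, on their order, or on $n$.

**THEOREM 2.** *Let $n\ge2$.*

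(a) *For every linear rule,*
$$E|S_n-S_n^*|/n\le r_n+4n^{-1/3}.\tag{3}$$
*When $G(0)>0$, the order $n^{-1/3}$ is attained by symmetric linear rules with $r_n=0$. When $G(t)\le Kt$ for all $t>0$, every linear rule satisfies*
$$E|S_n-S_n^*|/n\le r_n+9(Kr_n/n)^{1/3}.\tag{4}$$

(b) *For every monotone rule, $E|S_n-S_n^*|/n\le r_n+n^{-1/4}$.*

(c) *For linear or monotone rules, $L_n\to R^*$ in probability implies $S_n/n\to R^*$ in probability. This implication holds for all rules if and only if $G(0)=0$.*

The bias of $S_n/n$ as an estimate of $R^*$ is exactly $r_n$. It is therefore negligible on the scale $n^{-1/2}$ precisely when
$$n^{1/2}r_n\to0.\tag{5}$$
One may then hope that
$$(S_n-S_n^*)/n^{1/2}\to0\quad\text{in probability}.\tag{6}$$
If (6) holds, $n^{1/2}(S_n/n-R^*)$ is asymptotically normal with mean $0$ and variance $R^*(1-R^*)$. For $R^*>0$, the usual binomial confidence interval is then asymptotically valid for the Bayes risk.

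**THEOREM 3.** *Fix the distribution of $(X,\theta)$.*

(a) *Condition* (5) *implies* (6) *for all linear rules if and only if $G(t)=O(t)$ as $t\downarrow0$.*

(b) *Condition* (5) *implies* (6) *for all monotone rules if and only if*
$$\int_0^1\exp\{-Kt^2/G(t)\}\,\frac{dt}t<\infty\quad\text{for some }K>0,\tag{7}$$
*where the integrand is $0$ when $G(t)=0$.*

(c) *Condition* (5) *implies* (6) *for all rules if and only if $G(t)=0$ for some $t>0$.*

*In each case, if the condition on $G$ fails, there are symmetric rules of the stated kind which satisfy* (5) *and for which $n^{1/2}(S_n/n-R^*)$ is not even bounded in probability.*

Suppose, for instance, that $G(t)$ has exact order $t^\alpha$ near $0$. Then (5) suffices for linear rules exactly when $\alpha\ge1$, for monotone rules exactly when $\alpha>2$, and never for arbitrary rules. Condition (7) also holds if $G(t)=O(t^2/\log\log(1/t))$. It has the form of the upper-class tests for weighted empirical processes [6]. The counterexamples are constructed with knowledge of the distribution.

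**EXAMPLE 1.** A rule which compares a linear smoother of the labels with $\frac12$ is linear. This includes the weighted voting rules of Stone [17], the moving window rule of [19], and rules based on local polynomials, least squares or kernel ridge regression. Features, metrics and bandwidths may be computed from the unlabelled vectors in any way, although tuning them on the labels is not in general covered. By Theorem 2, whenever such a rule is consistent, so is its deleted estimate of $R^*$.

Suppose also that $G(t)=O(t)$, that $\eta$ is Hölder smooth of order $s$, and that $X$ satisfies the strong density assumption of [1] (a density bounded above and below on a compact regular support). The local polynomial rule of Audibert and Tsybakov [1] is linear and has $r_n=O(n^{-2s/(2s+d)})$. Its deleted estimate thus satisfies (6) when $s>d/2$.

**EXAMPLE 2.** Let $X$ be uniform on $[0,1]$ and $\eta(x)=x$, so that $G(t)=t$. Take a majority vote in each of $\kappa$ equal cells, where $\kappa$ is odd and $\kappa\sim n^{0.3}$. Number the cells $i=0,\pm1,\dots$ from the middle. Chernoff's bound and (1) give
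$$r_n\le\kappa^{-2}\sum_i(2|i|+1)\exp\{-2(n-1)i^2/\kappa^3\}=O(n^{-0.6}),$$
so (6) holds.

The middle cell contains about $n/\kappa$ observations, and their labels are evenly split with probability of order $(\kappa/n)^{1/2}$. When this happens, all their deleted decisions are wrong. For any other split of an even number of labels, at most half are wrong. Conditioning on the observations outside this cell shows that $\operatorname{Var}S_n$ is at least of order $(n/\kappa)^{3/2}$, that is, $n^{1.05}$. So $nE(S_n/n-R^*)^2\to\infty$, and the normal limit could not have been obtained by approximating $S_n$ in mean square.

**PROOF OF THEOREM 1.** Write $T=S_n/n$ and $e_j=I_{[\theta_j(n)\ne\theta_j]}$. Let $T_j$ be $T$ recomputed with the $j$th observation replaced by an independent copy. Then
$$E(T-R)^2=\frac1n\sum_jE(e_j-R)(T-T_j)+\frac1n\sum_jE(e_j-R)(T_j-R).$$
Since $T_j$ does not involve $(X_j,\theta_j)$, we may integrate that pair out in the last sum. This replaces $e_j$ by a variable distributed as $L_{n-1}$. Hence
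$$E(T-R)^2\le E|S_n-S_n'|/n+E|L_{n-1}-R|,$$
and sufficiency follows by bounded convergence. Necessity holds because $S_n'$ and $S_n$ have the same distribution. ∎

We now prepare for the other two proofs. Let $E'$ and $P'$ denote expectation and probability given $X_1,\dots,X_n$, under which the labels are independent. Put
$$y_j=\theta_j-\eta(X_j),\qquad v_j=E'y_j^2\le\tfrac14,\qquad h_j=h(X_j),\qquad s_j=2\delta^*(X_j)-1,$$
$$g_j=I_{[\theta_j(n)\ne\delta^*(X_j)]},\qquad p_j=E'g_j.$$
The $j$th term of $S_n-S_n^*$ is $g_js_j(2\theta_j-1)$. With (1), this gives
$$S_n-S_n^*=\sum_jh_jg_j+2N_n,\qquad N_n=\sum_js_jy_jg_j,\qquad E\sum_jh_jg_j=E\sum_jh_jp_j=nr_n.\tag{8}$$

For a function $f$ of the labels, let $\partial_lf$ be its value at $\theta_l=1$ minus its value at $\theta_l=0$. Integrating $y_lf$ over $\theta_l$ gives $v_l\partial_lf$. Consequently, if $f_j$ does not depend on $\theta_j$ for each $j$,
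$$E'\Big(\sum_js_jy_jf_j\Big)^2=\sum_jv_jE'f_j^2+\sum_{j\ne l}s_js_lv_jv_l\,E'(\partial_lf_j\,\partial_jf_l).\tag{9}$$
Indeed, given the other labels, $y_lf_j$ depends only on $\theta_l$, and $y_jf_l$ depends only on $\theta_j$.

The first lemma is essentially known. It is Peres's theorem [14] in the form for unlikely events, which goes back to O'Donnell (see [12]). The proof combines Lemma 6 of Kane [10], the random binning argument used there, and the passage to product measures in [4]. Let $\phi(p)=p\{\log(e/p)\}^{1/2}$. This function is increasing and concave on $[0,1]$, and $p\le\phi(p)\le1$.

**LEMMA 1.** *Let $\xi$ be a vector of independent binary variables. Form $\xi'$ by redrawing each coordinate independently with probability $1/m$, where $m$ is a positive integer. If $g$ is the indicator of an open or closed halfspace, then*
$$P[g(\xi)\ne g(\xi')]\le(8/m)^{1/2}\phi(Eg(\xi)).$$

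**PROOF.** Take independent copies $\xi^+,\xi^-$ of $\xi$, and throw the coordinates independently and uniformly into $m$ bins. For $\omega\in\{-1,1\}^m$, let $F(\omega)$ be the value of $g$ when the coordinates in bin $l$ are read from $\xi^+$ or $\xi^-$ according to the sign of $\omega_l$. With $\omega$ uniform, the probability to be bounded is the probability that reversing a randomly chosen sign changes $F$.

Fix the copies and the bins, and put $u=E_\omega F$. Since $F$ is the indicator of a halfspace, it is monotone in each sign. So reversing $\omega_l$ changes $F$ with probability $2|E_\omega\omega_lF|$. For a suitable choice of signs in $Y=\sum_l\pm\omega_l$, we have $\sum_l|E_\omega\omega_lF|=E_\omega YF$. If $u>0$, Jensen's inequality gives
$$\exp\{aE_\omega(Y\mid F=1)\}\le e^{ma^2/2}/u,\qquad a>0.$$
Optimizing over $a$ yields $E_\omega YF\le u\{2m\log(1/u)\}^{1/2}\le(2m)^{1/2}\phi(u)$, and the last bound is trivial for $u=0$. Multiply by $2/m$ and average, using the concavity of $\phi$ and $Eu=Eg(\xi)$. ∎

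For the counterexamples we use the Kolmogorov–Rogozin inequality [16]. Let $Q(Y;a)=\sup_xP[x\le Y\le x+a]$. There is an absolute constant $C_0$ such that, for independent $Y_i$ and $a>0$,
$$Q\Big(\sum_iY_i;a\Big)\le C_0\Big\{\sum_i\big(1-Q(Y_i;a)\big)\Big\}^{-1/2}.\tag{10}$$

A rule $\delta_{n-1}$ may inspect the unlabelled set $\{x,X_1,\dots,X_{n-1}\}$, listed in lexicographic order. In all $n$ deleted decisions, this set is $\{X_1,\dots,X_n\}$. We can therefore define a symmetric rule by saying how each of $n$ distinct points is classified from the labels of the others. Wherever nothing is said, including on the null event that two points coincide, the decision is that of $\delta^*$. The first construction below is the familiar parity example (compare [11]).

**LEMMA 2.** *Let $B_n\subset[h\le t_n]$ have probability $q_n$, where $0\le t_n\le\frac12$, and suppose $nq_n\to\infty$ along some sequence of sample sizes. Along that sequence there are symmetric rules with $r_n\le t_nq_n$ and*
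$$\liminf P[\,|S_n-nR^*|\ge nq_n/4\,]\ge\tfrac14.\tag{11}$$
*There are also symmetric linear rules with $r_n\le t_nq_n$ and, for an absolute constant $c>0$,*
$$\liminf P[\,|S_n-nR^*|\ge c(nq_n)^{2/3}\,]\ge\tfrac12.\tag{12}$$

**PROOF.** Both rules agree with $\delta^*$ outside $B_n$, so (1) gives $r_n\le t_nq_n$. We condition on all the vectors and on the labels outside $B_n$. The number of points in $B_n$, divided by $nq_n$, tends to $1$ in probability, and $\frac14\le\eta\le\frac34$ at each of them.

For (11), classify each point of $B_n$ by the sum modulo $2$ of the other labels in $B_n$. These decisions are all right or all wrong, according to the parity of the total. Each alternative has conditional probability at least $\frac14$, and (11) follows.

For (12), let $k=\lfloor c_1(nq_n)^{2/3}\rfloor$, with $c_1>0$ to be chosen. Divide the points of $B_n$ into consecutive blocks of $k$, ignoring any remainder. With probability tending to $1$ there are at least $nq_n/(2k)$ blocks. In a given block, let $H$ be the number of labels equal to $1$, and let $b$ be its smallest mode under $P'$. Chebyshev's inequality gives $P'[|H-E'H|\le k^{1/2}]\ge\frac34$, so $P'[H=b]\ge1/(4k^{1/2})$.

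Classify a point as $1$ when at least $b$ of the other labels in its block are $1$, and as $0$ otherwise. This rule is linear. The number $Y$ of errors in the block is $k$ if $H=b$, and is $H$ or $k-H$ otherwise. Now $k/4\le E'H\le3k/4$, and $P'[H=b]=O(k^{-1/2})$ by (10). Hence $P'[Y\le7k/8]\ge\frac12$ for large $k$, and
$$1-Q(Y;k/9)\ge1/(4k^{1/2}).$$
The blocks are conditionally independent. By (10), the conditional probability that $S_n$ lies in any given interval of length $k/9$ is at most $C_0(8c_1^{3/2})^{1/2}$. This is at most $\frac12$ for small $c_1$. ∎

**PROOF OF THEOREM 2.** (a) Each $g_j$ is the indicator of a halfspace in the labels other than $\theta_j$. Put $V=\sum_j\phi(p_j)$. We first show that
$$2E'|N_n|\le4V^{2/3}.\tag{13}$$
Since $E'|y_j|=2v_j\le\frac12$, we have $2E'|N_n|\le\sum_jp_j\le V$. So we may assume $V\ge1$.

Redraw each label independently with probability $\varepsilon=1/m$. Let $\nu_j$ be the $P'$-probability that this changes $g_j$, and let $f_j$ be the conditional expectation of the new value given the original data. Then $f_j$ does not depend on $\theta_j$, and $E'f_j^2\le p_j$. Because $g_j$ takes only the values $0$ and $1$, $E'|g_j-f_j|=\nu_j$. Thus
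$$2E'\Big|\sum_js_jy_j(g_j-f_j)\Big|\le\sum_j\nu_j.$$

Expand $g_j$ in the orthonormal products $\prod_{l\in A}(y_l/v_l^{1/2})$, omitting indices with $v_l=0$, and call the coefficients $\hat g_j(A)$. Those of $f_j$ are $(1-\varepsilon)^{|A|}\hat g_j(A)$. For integers $a\ge0$ we have $a(1-\varepsilon)^{2a}\le\{1-(1-\varepsilon)^a\}/\varepsilon$. Therefore
$$\sum_lv_lE'(\partial_lf_j)^2=\sum_A|A|(1-\varepsilon)^{2|A|}\hat g_j(A)^2\le m\sum_A\{1-(1-\varepsilon)^{|A|}\}\hat g_j(A)^2=\frac{m\nu_j}2.$$
In (9), bound $|\partial_lf_j\,\partial_jf_l|$ by the average of the squares of the two factors. This gives
$$4E'\Big(\sum_js_jy_jf_j\Big)^2\le\sum_j(p_j+m\nu_j/2).$$
Lemma 1 gives $\sum_j\nu_j\le(8/m)^{1/2}V$, so
$$2E'|N_n|\le(8/m)^{1/2}V+\{(1+(2m)^{1/2})V\}^{1/2}.$$
The choice $m=\lceil8V^{2/3}\rceil\le9V^{2/3}$ proves (13). As $V\le n$, (3) follows from (8).

For (4), we use
$$\phi(p)\le pu+e^{1-u},\qquad 0\le p\le 1,\ u\ge0.$$
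To see this for $p>0$, put $a=\{\log(e/p)\}^{1/2}\ge1$. If $a\le u$, then $\phi(p)\le pu$. Otherwise $\phi(p)=ae^{1-a^2}\le e^{1-a}\le e^{1-u}$. Taking $u=h_j/t$, we find for every $t>0$ that
$$\frac{EV}n\le\frac{r_n}t+e\int_0^\infty G(tu)e^{-u}\,du\le\frac{r_n}t+eKt.$$
Hence $EV/n\le2(eKr_n)^{1/2}$. Now (8), (13) and Jensen's inequality give (4), since $4(4e)^{1/3}<9$.

If $G(0)>0$, apply (12) with $B_n=[h=0]$ and $t_n=0$. Since $S_n^*-nR^*$ is of order $n^{1/2}$ in probability, the order $n^{-1/3}$ is attained.

(b) Each $g_j$ is nondecreasing in all the labels or nonincreasing in all of them. So, by the Cauchy–Schwarz inequality,
$$\sum_lv_lE'|\partial_lg_j|=\Big|E'\Big\{(g_j-p_j)\sum_ly_l\Big\}\Big|\le n^{1/2}/4.$$
Using $v_j|\partial_jg_l|\le\frac14$ in (9), we get $4E'N_n^2\le n+n^{3/2}/4\le n^{3/2}$. The bound follows from (8).

(c) If $L_n\to R^*$ in probability, then $r_n\to0$. The first assertion follows from (a), (b) and the law of large numbers for $S_n^*$. For any rule and any $t>0$, (1) gives
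$$E|S_n-S_n^*|/n\le P[\theta(n-1)\ne\delta^*(X)]\le G(t)+r_n/t.\tag{14}$$
Thus $G(0)=0$ is sufficient. If $G(0)>0$, then (11) with $B_n=[h=0]$ gives rules with $L_n=R^*$ for which $S_n/n$ does not converge to $R^*$. ∎

**PROOF OF THEOREM 3.** We take the two shorter parts first.

(a) Sufficiency follows from (4). If $G(t)/t$ is unbounded, choose $t_l>0$ with $G(t_l)\ge l^3t_l$ for $l\ge2$. Then $t_l\le l^{-3}$, so $n_l=\lceil(l^2t_l)^{-4}\rceil\to\infty$. Pass to a subsequence on which $n_l$ increases strictly. At sample size $n_l$, use the linear rule of Lemma 2 on a subset of $[h\le t_l]$ of probability $q=l^3t_l$. At all other sample sizes use $\delta^*$. Since
$$n_l^{1/2}t_lq\sim1/l,\qquad(n_lq)^{2/3}\ge l^{2/3}n_l^{1/2},$$
condition (5) holds, while (12) shows that $n^{1/2}(S_n/n-R^*)$ is not bounded in probability.

(c) Sufficiency follows from (14). If $G(t)>0$ for all $t>0$, let $M_n\to\infty$ so slowly that $M_nn^{-1/2}\le G(M_n^{-2})$ for large $n$. Apply (11) with $t_n=M_n^{-2}$ and $q_n=M_nn^{-1/2}$.

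(b) Put $a_i=4^iG(2^{-i})$ for $i\ge0$. Since $G$ is nondecreasing, (7) is equivalent to
$$\sum_ie^{-K/a_i}<\infty\quad\text{for some }K>0,\tag{15}$$
where $e^{-K/0}=0$.

*Sufficiency.* Under (15), $\bar a=\sup_ia_i$ is finite and $G(0)=0$. Define
$$J_i=\{j\le n:h_j\le2^{-i}\},\qquad V_i=\sum_{j\in J_i}y_j,\qquad u_i=2^{-i}n^{1/2},$$
so that $E|J_i|=a_iu_i^2$. We claim that
$$\Gamma_n=\sup_i\ \max(|V_i|,|J_i|^{1/2})/u_i$$
is bounded in probability.

Fix $\gamma>0$. The $J_i$ are nested, so all those with $u_i<\gamma$ are empty except with probability at most $\bar a\gamma^2$. For the remaining $i$, Bernstein's inequality and the bound $Ee^{|J_i|}\le e^{2E|J_i|}$ give
$$P[|V_i|>Mu_i]\le2e^{-M^2/(4a_i)}+2e^{-Mu_i/4},\qquad P[|J_i|>M^2u_i^2]\le e^{-(M^2-2\bar a)u_i^2}.$$
These $u_i$, in increasing order, are at least $\gamma,2\gamma,4\gamma,\dots$. By (15) and dominated convergence, the sum of the bounds tends to $0$ as $M\to\infty$, uniformly in $n$. Since $\gamma$ is arbitrary, the claim follows.

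Now fix $M$. For each $j$, let $i(j)$ be the largest $i$ with $j\in J_i$, which is finite almost surely. Put
$$W_j=V_{i(j)}-y_j,\qquad b_j=2Mu_{i(j)}\le4Mn^{1/2}h_j,\qquad f_j=g_j\min\{1,(2-|W_j|/b_j)^+\}.$$
Then $f_j$ does not depend on $\theta_j$. Let $\Omega$ be the event that $|J_i|\le M^2u_i^2$ for all $i$; it depends only on the vectors. On $\Omega$ we have $1\le|J_{i(j)}|\le b_j^2/4$. On the smaller event $[\Gamma_n\le M]$ we also have $|W_j|\le b_j$, so that $f_j=g_j$ for all $j$.

Changing one label changes the factor multiplying $g_j$ by at most $1/b_j$. If $g_j$ is nondecreasing, it follows that
$$\partial_lf_j\ge-(g_j|_{\theta_l=0})/b_j\ge-g_j/b_j.$$
If $g_j$ is nonincreasing, then in the same way $-\partial_lf_j\ge-g_j/b_j$. In either case $|\partial_lf_j|\le\pm\partial_lf_j+2g_j/b_j$, with a sign that does not depend on $l$. Since $|W_jf_j|\le2b_jg_j$, on $\Omega$ we obtain
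$$\sum_{l\in J_{i(j)},\,l\ne j}v_lE'|\partial_lf_j|\le|E'W_jf_j|+\frac{|J_{i(j)}|\,p_j}{2b_j}\le3b_jp_j.$$
For every pair $j\ne l$, either $l\in J_{i(j)}$ or $j\in J_{i(l)}$. Also $v_j|\partial_jf_l|\le\frac14$. So on $\Omega$, (9) gives
$$E'\Big(\sum_js_jy_jf_j\Big)^2\le\sum_j\Big(\frac14+\frac32b_j\Big)p_j\le8Mn^{1/2}\sum_jh_jp_j.$$
Hence, for every $\varepsilon>0$,
$$P[|N_n|>\varepsilon n^{1/2}]\le P[\Gamma_n>M]+8Mn^{1/2}r_n/\varepsilon^2.$$
Let $n\to\infty$ and then $M\to\infty$. Together with (5) and (8), this proves (6).

*Necessity.* Suppose (15) fails. We first find disjoint sets $D_i\subset[h\le2^{-i}]$, on each of which $\delta^*$ is constant, such that the numbers $c_i=4^iP[X\in D_i]$ satisfy
$$\sum_ie^{-K/c_i}=\infty\quad\text{for every }K>0.\tag{16}$$
If $G(0)>0$, take disjoint subsets of $[h=0]$ with probabilities $4^{-i-1}G(0)$. Otherwise split $[2^{-i-1}<h\le2^{-i}]$ according to the value of $\delta^*$, and let $D_i$ be the more probable part. Then
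$$a_i\le2\sum_{l\ge0}4^{-l}c_{i+l}\le4\sup_{l\ge0}2^{-l}c_{i+l}.$$
If the series in (16) converged for some $K$, the $c_i$ would be bounded by some $\bar c$, and
$$e^{-4K/a_i}\le\sum_{l\ge0}e^{-K/c_{i+l}}\,e^{-(2^l-1)K/\bar c}.$$
Summing over $i$ would give (15). This proves (16).

Fix $M\ge2$. For $c_i>0$, put $z_i=M^3c_i^{-1/2}$ and $\tau_i=P[Z\ge z_i]$, where $Z$ is standard normal. Since $P[Z\ge z]$ is at least a constant times $e^{-z^2}$ for $z\ge0$, (16) gives $\sum_i\tau_i=\infty$. We can therefore choose a finite set $\mathcal I$ of such indices, with $2^{-i}\le M^{-3}$ for $i\in\mathcal I$ and
$$1\le\sum_{i\in\mathcal I}\tau_i\le2.$$
Both $M$ and $\mathcal I$ stay fixed as $n\to\infty$.

The rule is built separately on each $D_i$, $i\in\mathcal I$, from random monotone formulas of the kind introduced by Talagrand [18]. We drop the index $i$ and write $t=2^{-i}$. We may suppose $\delta^*=0$ on $D$. In the other case, interchange $0$ and $1$ in both the labels and the decisions on $D$, which preserves monotonicity. Put
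$$m=\lfloor nP[X\in D]/2\rfloor,\qquad k=\lfloor zm^{1/2}/8\rfloor,\qquad\lambda=C_1M^{-4}t^{-2},\qquad C_1=(120C_0)^2.$$
For large $n$ we have $M^3tn^{1/2}/12\le k\le M^3tn^{1/2}$, and so
$$k\le n^{1/2},\qquad k\lambda^{1/2}\ge10C_0Mn^{1/2},\qquad t\lambda k\le C_1n^{1/2}/M.\tag{17}$$

With probability tending to $1$, $D$ contains at least $m$ of the $n$ points. In that case number the first $m$ of them $1,\dots,m$. Let $H$ be the sum of their labels, let $\mu$ and $\sigma^2$ be its mean and variance under $P'$, and put
$$\zeta=(H-\mu)/\sigma,\qquad b=\lceil\mu+z\sigma\rceil,\qquad\rho=\lambda\Big/\binom bk.$$
Here $\mu\ge m/4$ and $3m/16\le\sigma^2\le m/4$. For large $n$, therefore, $b-k\ge m/8$ and $\rho\le\frac12$.

Attach to each $k$-element subset of $\{1,\dots,m\}$ a uniform $[0,1]$ variable, independently of everything else. Call the subset *selected* if its variable is at most $\rho$. Point $j$ is classified as $1$ exactly when both of the following hold:

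(i) at least $b$ of the other $m-1$ labels are $1$;

(ii) $j$ belongs to a selected set whose other members all have label $1$.

For fixed values of the uniform variables, this is a symmetric monotone rule. For the moment we average over these variables.

Consider first the excess risk. For $H\ge b$, increasing $H$ by one multiplies each of $\binom H{k-1}$ and $\binom Hk$ by at most $e^{8k/m}$. Also $8k(H-b)/m\le z(\zeta-z)/2$, and $\binom b{k-1}/\binom bk\le8k/m$. Given the data, the expected number of the $m$ points classified as $1$ is thus at most
$$m\rho\binom H{k-1}I_{[H\ge b]}\le8\lambda k\,e^{z(\zeta-z)/2}I_{[\zeta\ge z]}.$$
By the Berry–Esseen theorem, $\zeta$ converges in law to $Z$, uniformly in the positions of the points. By Hoeffding's inequality, each of its exponential moments is uniformly bounded. Hence, uniformly,
$$E'\{e^{z(\zeta-z)/2}I_{[\zeta\ge z]}\}\to E\{e^{z(Z-z)/2}I_{[Z\ge z]}\}\le2\tau.$$
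The last inequality follows from $P[Z\ge z+u]\le e^{-zu}P[Z\ge z]$ for $u\ge0$. Each point classified as $1$ contributes at most $t$ to $\sum_jh_jg_j$. Summing over $\mathcal I$ and using (8) and (17), we find that the average $\bar r_n$ of $r_n$ over the uniform variables satisfies
$$n^{1/2}\bar r_n\le33C_1/M\quad\text{for large }n.\tag{18}$$

Consider next the spread of $S_n$. The sums $H$ for different $i$ are independent under $P'$. So the probability that $H>b$ for some $i\in\mathcal I$ tends to $1-\prod_i(1-\tau_i)\ge1-e^{-1}$. On this event, take the least such $i$. Condition (i) then holds for all its $m$ points.

Call a $k$-element subset of these points *full* if all its labels are $1$. Condition on the data and on all the uniform variables except those of the full subsets. The number $T$ of selected full subsets is then binomial, with success probability $\rho\le\frac12$ and mean $\Lambda=\rho\binom Hk$, where
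$$\lambda\le\Lambda\le\lambda e^{z(\zeta-z)/2}.$$
Among the $m$ points, one with label $1$ is correctly classified exactly when it lies in a selected full subset. All other decisions are fixed by the conditioning. Hence
$$S_n=A-kT+\Delta,$$
where $A$ is fixed by the conditioning and $\Delta\ge0$ is at most the sum of the sizes of the pairwise intersections of the selected full subsets. The conditional mean of $\Delta$ is at most
$$H\Big\{\rho\binom{H-1}{k-1}\Big\}^2=\Lambda^2k^2/H.$$
Since $k^2/H$ is bounded and $\Lambda$ is bounded in probability, $\Delta$ is bounded in probability.

By (10), no value of $T$ has conditional probability greater than $C_0\lambda^{-1/2}$. By (17), the conditional probability that $|A-kT-nR^*|\le2Mn^{1/2}$ is therefore at most
$$(1+4Mn^{1/2}/k)\,C_0\lambda^{-1/2}\le\tfrac12.$$
Since $(1-e^{-1})/2>0.3$, it follows that
$$P[\,|S_n-nR^*|>Mn^{1/2}\,]>0.3\quad\text{for large }n.\tag{19}$$

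It remains to fix the uniform variables. Given these variables, the event in (19) has probability at least $0.1$ on a set of their values of probability at least $0.2$. By Markov's inequality, $r_n>10\bar r_n$ on a set of values of probability at most $0.1$. In view of (18), for every sufficiently large $n$ there is thus a nonrandomized symmetric monotone rule with
$$n^{1/2}r_n\le330C_1/M,\qquad P[\,|S_n-nR^*|>Mn^{1/2}\,]\ge0.1.$$
Let $M$ increase to infinity sufficiently slowly with $n$. The resulting rules satisfy (5), and $n^{1/2}(S_n/n-R^*)$ is not bounded in probability. ∎
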